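# Optimal Attacks Under Differential Privacy: A Proof by Local Replacement

Claude

*Autonomous unpublished manuscript*

***Abstract*—Giraldo, Cardenas, Kantarcioglu and Katz identify the best way to hide false data in privacy noise: among the densities within Kullback-Leibler divergence $\gamma>0$ of a density $f_0$ on the line, the one with the largest mean is an exponential tilt of $f_0$. We give a short proof that a density of finite mean is optimal if and only if it is a tilt with positive parameter and divergence exactly $\gamma$. Nothing is assumed about the tails or support of $f_0$, so an optimum need not exist. The "if" half is a classical verification, which we keep. Our simplification is in the "only if" half, which we derive from the same inequality by changing the attack on a bounded interval. One use of the intermediate value theorem replaces the convex duality or case analysis of earlier proofs.**

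## I. Introduction

A system protected by **differential privacy** (DP) [1] publishes noisy values, and its anomaly detector has to tolerate that noise. Giraldo, Cardenas, Kantarcioglu and Katz [2] asked how much bias an attacker can conceal there. Their main theorem [2, Theorem 3.1] says that, for any density $f_0$ of the honest output, the optimal attack is an **exponential tilt**, proportional to $f_0(y)e^{y/\kappa}$. The parameter $\kappa$ is fixed by an equation stating that the attacker spends her whole divergence budget.

The theorem has two halves:

1. **Verification:** if the equation has a positive solution, then the corresponding tilt is optimal.
2. **Necessity:** if an attack is optimal, then the equation has a positive solution and the attack is the corresponding tilt.

Verification is a textbook consequence of Gibbs' inequality [3], [4], [5]. It does not by itself prove the theorem for every $f_0$, because the equation may have no solution, and one must then exclude optima of other shapes. The Lagrangian calculation in [2] addresses necessity, but it is formal. The rigorous proofs that we know either classify the ways in which the equation can fail [6], [7] or solve a dual problem [8].

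**Contributions.** We obtain both halves from one tangent-line inequality. The proof needs no multiplier, no dual problem, no approximating sequence of attacks, and no study of the moment generating function of $f_0$. The characterization itself is known [8], and we claim no improvement on the few lines of the classical verification. Our contribution is to make the rest of the theorem almost as short.

Section II states the problem, and Section III contains the whole proof. Section IV deduces the optimal defense. Section V compares the proof with earlier ones, and Section VI concludes.

## II. Motivation and Problem Statement

The obstacle to necessity lies in the tails. On the whole line, $f_0(y)e^{ty}$ may stop being integrable before its divergence reaches the budget. On a bounded interval, every tilt is integrable. We therefore take an optimal attack, *leave its tails as they are*, and substitute a tilt on a bounded interval. The tails cancel when the two attacks are compared.

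### A. Problem Statement

Fix a probability density $f_0$ on $\mathbb R$ and a budget $\gamma>0$. Densities that agree almost everywhere are identified. For a density $f$, write

$$M(f)=\int y f(y)\,dy,\qquad D(f)=D_{KL}(f\|f_0)=\int f\ln\frac{f}{f_0}\,dy .$$

As usual, the last integrand is $0$ where $f=0$, and $+\infty$ where $f>0=f_0$. It is at least $-f_0$, because $u\ln u\ge -1$. Hence $D(f)<\infty$ implies that this integrand is integrable and that $f$ vanishes wherever $f_0$ does.

### B. Adversary Model

The attacker replaces the honest output by a sample from a density $f$. We call $f$ *feasible* if it has a finite mean and $D(f)\le\gamma$.

**Problem 1:** Maximize $M(f)$ over all feasible $f$.

A maximizer is called an *optimal attack*. This is problem (3) of [2], with the finiteness of the mean made explicit. Remark 3.1 treats infinite means, and Remark 3.2 treats distributions without a density.

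## III. Optimal Attack

*Theorem 3.1:* Let $f_0$ be any probability density on $\mathbb R$, and let $\gamma>0$. A density is an optimal attack if and only if it equals

$$f^*(y)=\frac{f_0(y)e^{y/\kappa}}{\int f_0(r)e^{r/\kappa}\,dr} \tag{1}$$

for some $\kappa>0$ such that the denominator is finite and $D(f^*)=\gamma$. There is at most one optimal attack, and at most one such $\kappa$.

We use the following form of Gibbs' inequality.

*Lemma 3.1:* Let $f,g$ be densities with finite mean and finite divergence $D$. Suppose that $g=f_0e^{c+ty}$ on an interval $I$, possibly $\mathbb R$, and that $g=f$ outside $I$. Then

$$D(f)-D(g)\ \ge\ t\,\big(M(f)-M(g)\big), \tag{2}$$

with equality only if $f=g$.

*Proof:* At a point of $I$ where $f_0>0$, the strictly convex function $u\mapsto u\ln(u/f_0)$ lies above its tangent at $u=g$:

$$f\ln\frac f{f_0}-g\ln\frac g{f_0}\ \ge\ (1+c+ty)(f-g), \tag{3}$$

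strictly unless $f=g$ there. At all other points $f=g$, so both sides vanish. Integrate, using $\int(f-g)=0$. ■

*Proof of Theorem 3.1:*

**Verification.** Let $f^*$ be as in the statement. Its mean is finite, because $\ln(f^*/f_0)=y/\kappa+\text{const}$ is integrable against $f^*$. Let $f$ be feasible with $M(f)\ge M(f^*)$, and apply (2) with $g=f^*$, $I=\mathbb R$ and $t=1/\kappa$. The left side is at most $0$ and the right side is at least $0$, so $f=f^*$. Thus $f^*$ is the unique optimal attack. The slope of $\ln(f^*/f_0)$ determines $\kappa$.

**Necessity.** Let $f$ be optimal. Take any $I=[-n,n]$ on which $f$ has positive mass, and let $a=\int_I yf\big/\int_I f$ be the mean of $f$ on $I$. For $t\ge0$, put

$$g_t(y)=\begin{cases}C_t\,f_0(y)\,e^{t(y-a)}, & y\in I,\\ f(y), & y\notin I,\end{cases}$$

where $C_t>0$ is chosen so that $\int_I g_t=\int_I f$. Since $I$ is bounded, $C_t$, $M(g_t)$ and $D(g_t)$ are finite and continuous in $t$.

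At $t=0$, inequality (2) gives $D(g_0)\le D(f)\le\gamma$. For large $t$,

$$M(g_t)-M(f)=C_t\int_I (y-a)\,e^{t(y-a)}f_0(y)\,dy\ >\ 0 .$$

Indeed, the part of the integral with $y<a$ is at least $-2n$. The part with $y>a$ tends to $+\infty$, because $f$, and hence $f_0$, has mass in $I$ to the right of $a$. As $f$ is optimal, $D(g_t)>\gamma$ for large $t$.

By the intermediate value theorem, $D(g_t)=\gamma$ for some $t\ge0$. This $g_t$ is feasible, so $M(f)\ge M(g_t)$. Once again the left side of (2) is at most $0$ and the right side is at least $0$. Therefore $f=g_t$.

So $D(f)=\gamma$, and on every large interval $[-n,n]$ we have $f=f_0e^{c+ty}$ with $t\ge0$. The pair $(c,t)$ does not depend on $n$, since affine functions that agree at two points coincide. Hence $f=f_0e^{c+ty}$ on $\mathbb R$. Finally $t\neq0$, for otherwise $f=f_0$ and $D(f)=0$. Since $\int f=1$, this is (1) with $\kappa=1/t$ and denominator $e^{-c}$. ■

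*Remark 3.1 (Infinite means):* Requiring a finite mean removes no competitor of $f^*$. If $D(f)\le\gamma$, then (3) with $g=f^*$ bounds $yf(y)$ above by an integrable function, so $M(f)$ is finite or $-\infty$.

*Remark 3.2 (Arbitrary distributions):* Let $P_0$ be any distribution on $\mathbb R$, for example discrete DP noise. If its support has a largest point of mass at least $e^{-\gamma}$, then the point mass there is feasible, and it is clearly the unique optimum.

In every other case, Theorem 3.1 holds with the same proof, with densities taken with respect to $P_0$. The proof only requires that, for large $I$, $P_0$ has mass in $I$ to the right of $a$. (It always has mass in $I$ at or to the left of $a$, which supplies the two points needed to determine $c$ and $t$.) The requirement is clear unless $f$ is a point mass at $a$. In that case feasibility gives $P_0(\{a\})\ge e^{-\gamma}$, so $a$ is not the largest point of the support, and the requirement holds again.

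### A. Example: Laplace and Gaussian Mechanisms

For the two mechanisms computed in [2], an optimal attack exists for every $\gamma>0$.

If $f_0$ is Laplace with center $\theta$ and scale $b$, then (1) is defined for $\kappa>b$, and

$$D(f^*)=\frac{2b^2}{\kappa^2-b^2}+\ln\Big(1-\frac{b^2}{\kappa^2}\Big),\qquad M(f^*)=\theta+\frac{2b^2\kappa}{\kappa^2-b^2}.$$

The divergence is continuous in $\kappa$. It tends to $\infty$ as $\kappa\downarrow b$ and to $0$ as $\kappa\to\infty$, so it takes the value $\gamma$.

If $f_0$ is $N(\theta,\sigma^2)$, then (1) is $N(\theta+\sigma^2/\kappa,\sigma^2)$, with divergence $\sigma^2/(2\kappa^2)$. Hence $\kappa=\sigma/\sqrt{2\gamma}$, and the optimal bias is $\sigma\sqrt{2\gamma}$.

### B. Example: No Optimal Attack

The wording of [2] presupposes that an optimum exists. This cannot be guaranteed for every $f_0$, as Breuer and Csiszár showed [7].

For a Cauchy density, the denominator of (1) is infinite for every $\kappa>0$, so Problem 1 has no solution. Existence can also fail with exponential tails. Take $f_0(y)\propto y^{-3}e^{-y}$ on $[1,\infty)$. The tilt with $t=1/\kappa$ is defined only for $t\le1$. By dominated convergence, its divergence is continuous on $0\le t\le1$, and so has a finite maximum. For larger $\gamma$, verification gives no information, while necessity shows that no attack is optimal.

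## IV. Countermeasure: The Optimal Defense

The second result of [2], their Theorem 4.1, concerns a game. The defender announces a density $f_1$. The attacker answers with a density $f$ that has a finite mean and vanishes wherever $f_0$ does. She *passes* if $\int f\ln(f_1/f_0)$ is defined and at most $\gamma$. We encode this constraint in the payoff: $U(f,f_1)=M(f)$ if she passes, and $U(f,f_1)=-\infty$ otherwise.

*Theorem 4.1:* If Problem 1 has a solution $f^*$, then for all such $f$ and $f_1$,

$$U(f,f^*)\le U(f^*,f^*)\le U(f^*,f_1).$$

*Proof:* By Theorem 3.1, $\ln(f^*/f_0)$ is affine with slope $1/\kappa$ and has mean $\gamma$ under $f^*$. As in [2, Eq. (17)], it follows that

$$\int f\ln\frac{f^*}{f_0}=\gamma+\frac{M(f)-M(f^*)}{\kappa}.$$

So $f$ passes against $f^*$ exactly when $M(f)\le M(f^*)$. This proves the first inequality.

Where $f_0>0$, the bound $\ln u\le u-1$ gives

$$f^*\ln\frac{f_1}{f_0}\le f^*\ln\frac{f^*}{f_0}+f_1-f^*.$$

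The right side integrates to at most $\gamma$. Thus $f^*$ passes against every $f_1$, which proves the second inequality. ■

## V. Related Work

The proof in [2] sets the first variation of a Lagrangian to zero. This finds the right formula. It takes for granted that multipliers exist, that the perturbed functions stay nonnegative, that one may differentiate under the integral, and that the constraint is tight. Our argument does not need the first three points, and it proves the fourth.

Lemma 3.1 with $I=\mathbb R$, and its use for verification, go back to Gibbs [3] and are standard in information theory [4, Ch. 12]. Dymetman [5] recently organized many such consequences around a single identity. These verifications start from a tilt that is assumed to be integrable and to meet the constraint. For linear constraints, the exponential form of a divergence minimizer is part of Csiszár's theory of I-projections [9].

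The closest work is by Breuer and Csiszár, who studied Problem 1 as a model of financial risk and gave two routes to the full characterization.

The first route analyzes the logarithmic moment generating function. Under three regularity conditions, the equation for the tilt is solvable [6]. The failure of each condition is then handled separately [7, Propositions 1–3], and two of these cases construct sequences of attacks to determine the supremum. Our proof never computes the supremum, and it makes no distinction between types of tails.

The second route [8, Lemma 4(ii)] gives the same equivalence as Theorem 3.1, for more general divergences and a reference distribution of finite mean. It passes to a moment problem and uses the conjugate duality of Csiszár and Matúš [10]. It then shows that the dual optimum is attained at a nonzero multiplier, and concludes with a Pythagorean identity. Lemma 3.1 corresponds to that last step, and the family $g_t$ replaces the steps before it. Both routes yield more than the theorem of [2] asks for, including the value of an unattained supremum. We do not reprove those further results.

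The idea of testing a global optimizer by substituting a Gibbs distribution in a bounded region is borrowed from statistical mechanics. It appears in proofs of the Lanford–Ruelle theorem [11], such as the one in [12]. There the region is a set of lattice sites and the temperature is given. Here the region is an interval of values, and the temperature $\kappa$ is the unknown, found by spending the budget inside the interval. We have not seen this argument used for Problem 1.

## VI. Conclusions

For any density $f_0$ and any $\gamma>0$, the optimal attacks of finite mean are exactly the tilts (1) with $\kappa>0$ and divergence $\gamma$. One tangent-line inequality proves both directions. On the whole line, it shows that such a tilt is optimal. On bounded intervals, together with the intermediate value theorem, it shows that an optimal attack is such a tilt. The solvability of the equation for $\kappa$ and the finiteness of the normalizing integral then follow from optimality, with no separate argument.
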